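# Compression Bounds Below the KL Divergence: Order-Optimal Guarantees for Networks with Gaussian Weight Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Veitch, Austern, Adams and Orbanz certify a pruned, quantized and randomly perturbed network by bounding its KL divergence from a prior and applying Catoni's inequality. We improve both steps. First, we find the optimal cost of the quantized values. Second, and this is the main result, we show that for Gaussian weight noise the KL divergence itself overstates the complexity, whatever the prior. From it one may subtract a multiple of the expected number of training examples on which two noisy copies of the network have different losses. One may also replace the training error $\hat L$ in the variance term by $\hat V\log(e\hat L/\hat V)$, where $\hat V$ is the rate at which both copies err. Lower bounds show that both improvements have the optimal order. Neither holds for general posteriors, and the gain over the PAC-Bayes-kl, empirical Bernstein and coin-betting bounds can be an unbounded factor.

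## 1 Introduction

A trained network often survives pruning, quantization and the addition of noise to its weights. Zhou et al. (2019) turned this into a non-vacuous guarantee on ImageNet. Their main theorem bounds the KL divergence between the noisy network and a prior by an effective compressed size, which is then inserted into a general PAC-Bayes inequality. Later work has found much shorter codes, while continuing to rely on inequalities valid for all posteriors.

Such inequalities miss a feature of Gaussian noise. Suppose that redrawing the noise changes the loss on a training example. Then even a small change in the noise has a substantial chance of doing so. Averaging over that small change reduces the variance of the loss and costs very little information. Informally,

$$\text{complexity}=\text{compressed size}-\text{overlap of noisy weights}-\text{instability of errors}.$$

The last term is the contribution of this paper. Let $n$ be the sample size, $L$ the risk, $\hat L$ the training error and $\kappa\approx\mathrm{KL}/n$. Draw two noisy networks independently. Let $\hat D$ be the expected fraction of training examples on which exactly one errs, and $\hat V$ the expected fraction on which both err. For every architecture and every prior, we prove the following.

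- Catoni's bound holds with $\kappa$ reduced by an explicit multiple of $\hat D$. At constant error and disagreement rates, the saving is of order $n$ nats. The linear dependence on $\hat D$ is optimal.
- The generalization error satisfies
$$L-\hat L\le 28\sqrt{\kappa\hat V\log(e\hat L/\hat V)}+16\kappa .$$
This is optimal up to an absolute constant for $\hat L\le 1/4$ and $\kappa\le1$. The usual rate is $\sqrt{\kappa\hat L}+\kappa$, and $\hat V$ can be as small as $\hat L^2$.

Both results concern exactly the stochastic network of Zhou et al. They require no retraining and no held-out data.

## 2 Stochastic Networks and the PAC-Bayesian Principle

The examples $z_1,\dots,z_n$ are drawn independently from a distribution $\mathcal D$. We write $\hat{\mathbb E}$ for the sample average of a function of $z$, and $\mathbb E_{\mathcal D}$ for its population average. An architecture is described by a jointly measurable loss $\ell(h,z)\in\{0,1\}$, where $h\in\mathbb R^p$ is the weight vector. Logarithms are natural.

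A compression scheme outputs a triplet $\theta=(S,C,Q)$ from a fixed countable set. It consists of a support $S=\{s_1,\dots,s_k\}$, a codebook $C=\{c_1,\dots,c_r\}\subset\mathbb R$ and assignments $Q\in\{1,\dots,r\}^k$. The decoded vector $w$ has $w_{s_i}=c_{q_i}$ and vanishes off $S$. For a fixed $\sigma>0$, the stochastic network is
$$\rho_\theta=\mathcal N(w,\sigma^2J_S),$$
where $J_S$ is the coordinate projection onto $S$. With $f_\theta(z)=\mathbb E_{h\sim\rho_\theta}\ell(h,z)$, put
$$L=\mathbb E_{\mathcal D}f_\theta,\qquad \hat L=\hat{\mathbb E}f_\theta,\qquad \hat V=\hat{\mathbb E}f_\theta^2,\qquad \hat D=2\hat{\mathbb E}[f_\theta(1-f_\theta)]=2(\hat L-\hat V).$$

**Theorem 2.1 (Catoni, 2007).** *Fix a prior $\pi$ and $\lambda>0$. With probability at least $1-\epsilon$, every posterior $\rho$ satisfies*
$$L\le\Phi_\lambda^{-1}\Big\{\hat L+\frac{\mathrm{KL}(\rho,\pi)+\log(1/\epsilon)}{\lambda n}\Big\},\qquad \Phi_\lambda^{-1}(y)=\frac{1-e^{-\lambda y}}{1-e^{-\lambda}}.$$

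Optimizing $\lambda$ costs a logarithmic term. It gives the PAC-Bayes-kl bound on $\mathrm{kl}(\hat L,L)$, the divergence between Bernoulli laws.

Let $B(S,C)$ be the code length of the support and codebook in nats, including any charge for transmitting lengths. We need only $\sum_{S,C}e^{-B(S,C)}\le1$, which holds for prefix-free codes. Theorem 4.3 of Zhou et al. provides, for each $\tau>0$, a prior with
$$\mathrm{KL}(\rho_\theta,\pi)\le B(S,C)+k\lceil\log_2r\rceil\log2+\sum_{i=1}^k\mathrm{KL}\Big(\mathcal N(c_{q_i},\sigma^2),\sum_{j=1}^r\mathcal N(c_j,\tau^2)\Big).\tag{1}$$

We will often use the Donsker–Varadhan inequality $\mathbb E_Pg\le \mathrm{KL}(P,P')+\log\mathbb E_{P'}e^g$.

## 3 Relationship to Previous Work

**Generalization.** Gaussian posteriors were used to certify networks by Langford and Caruana (2002) and Dziugaite and Roy (2017). For the 0-1 loss, the standard inequalities are those of Maurer (2004) and Catoni (2007). Foong et al. (2021) show that the best Catoni bound is as tight as any bound from the generic convex-comparator argument. Tolstikhin and Seldin (2013) and Jang et al. (2023) use more information about the training losses. Remark 6.3 separates our result from all of these. Kuzborskij et al. (2024) replace KL by a divergence that also reflects total variation, which is a different source of improvement.

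The statistics $\hat D$ and $\hat V$ are familiar from bounds on majority votes (Lacasse et al., 2006; Masegosa et al., 2020). Here they tighten the bound on the stochastic classifier itself. Biggs and Guedj (2021) integrate out part of the weight noise to obtain estimators and gradients of lower variance. We use partial integration to improve the generalization inequality.

Our proofs borrow the following tools:

- change of measure by mutual information (Xu and Raginsky, 2017);
- conditioning on the failure event (Marton, 1986);
- the incremental Gaussian channel (Guo et al., 2005);
- the rotation argument of Kindler and O'Donnell (2012);
- hypercontractivity (Nelson, 1973);
- chaining of PAC-Bayes bounds (Audibert and Bousquet, 2007).

**Compression.** Lotfi et al. (2022) improve the numerical bounds of Zhou et al. through subspace training and entropy coding. Qiu et al. (2026) and Zhu et al. (2026) give recent compression certificates for language models. Theorem 4.1 below is the noisy counterpart of entropy coding, proved by standard universal coding and bits-back arguments (Hinton and van Camp, 1993). Our main result, Theorem 4.3, does not depend on the choice of code.

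The closest compression bounds exploit the following structure.

| Reference | Uneven use of codebook | Overlap of noisy weights | Instability of errors |
|---|---|---|---|
| Zhou et al. (2019) | ✗ | ✓ | ✗ |
| Lotfi et al. (2022) | ✓ | ✗ | ✗ |
| Present paper | ✓ | ✓ | ✓ |

## 4 Main Result

We first settle how far a better prior can reduce the cost of the assignments in (1). Let $\mu$ be the histogram of $c_{q_1},\dots,c_{q_k}$, and let $\mu_\sigma=\mu*\mathcal N(0,\sigma^2)$. Let $I(\mu,\sigma)$ be the mutual information between $X\sim\mu$ and $X+\sigma\xi$, for an independent standard normal $\xi$. Define the effective size
$$K(\theta)=B(S,C)+kI(\mu,\sigma)+(r-1)\log(k+1).$$

**Theorem 4.1.** *There is a prior with $\mathrm{KL}(\rho_\theta,\pi)\le K(\theta)$ for all $\theta$. Conversely, for every prior $\pi$ and every $S,C,\mu$, some assignment with histogram $\mu$ has*
$$\mathrm{KL}(\rho_\theta,\pi)\ge kI(\mu,\sigma)-(r-1)\log(k+1).$$

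*Proof.* Each pair $(S,C)$ admits at most $(k+1)^{r-1}$ histograms $\nu$. For each of them, form the law whose coordinates are independent with distribution $\nu_\sigma$ on $S$, and zero elsewhere. Give it weight $e^{-B(S,C)}(k+1)^{1-r}$. The weights sum to at most one, so normalization can only increase them. Retaining only the component $(S,C,\mu)$ proves the upper bound, because $\sum_i\mathrm{KL}(\mathcal N(c_{q_i},\sigma^2),\mu_\sigma)=kI(\mu,\sigma)$.

For the converse, draw $Q$ uniformly among assignments with histogram $\mu$, and draw $Y\sim\rho_\theta$. The average divergence from $\pi$ is at least $I(Q;Y)=H(Q)-H(Q\mid Y)$. The standard count of a type class gives $H(Q)\ge kH(\mu)-(r-1)\log(k+1)$. Finally, $H(Q\mid Y)\le\sum_iH(q_i\mid Y_{s_i})=kH(\mu)-kI(\mu,\sigma)$. ∎

**Remark 4.2.** The right side of (1) equals
$$B(S,C)+kI(\mu,\sigma)+k\,\mathrm{KL}\Big(\mu_\sigma,\frac1r\sum_j\mathcal N(c_j,\tau^2)\Big)+k\log\frac{2^{\lceil\log_2r\rceil}}r .$$
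Theorem 4.1 replaces the last two terms, which are nonnegative and linear in $k$, by $(r-1)\log(k+1)$. An equal mixture of the two priors achieves the better bound at a cost of one bit.

### 4.1 Using Instability of the Errors

To improve on Theorem 4.1, we must change the PAC-Bayes inequality itself. Let
$$\psi(\lambda)=1-(1+\lambda)e^{-\lambda}.$$
This function increases from $0$ to $1$ and behaves like $\lambda^2/2$ near zero.

**Theorem 4.3.** *Let $\pi$ be any prior on $\mathbb R^p$, let $\epsilon\in(0,1)$, and set*
$$\kappa_\theta=\frac{\mathrm{KL}(\rho_\theta,\pi)+4\log(2n+2)+\log(1/\epsilon)}n .$$
*With probability at least $1-\epsilon$, both of the following hold for all triplets $\theta$.*

*(a) For all $\lambda\in(0,n]$,*
$$L\le\Phi_\lambda^{-1}\Big\{\hat L+\frac1\lambda\Big(\kappa_\theta-\frac{\psi(\lambda)}{48}\hat D\Big)\Big\}.$$

*(b) With the square root read as zero when $\hat L=0$,*
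$$L\le\hat L+28\sqrt{\kappa_\theta\hat V\log(e\hat L/\hat V)}+16\kappa_\theta .$$

*In particular, one may use $K(\theta)$, or the right side of (1), in place of the divergence.*

Suppose that $0<\hat L<L<1$ and that $\lambda=\log\frac{L(1-\hat L)}{\hat L(1-L)}$ is at most $n$. Then (a) reads
$$\mathrm{kl}(\hat L,L)+\frac{\psi(\lambda)}{48}\hat D\le\kappa_\theta.\tag{2}$$
This is the PAC-Bayes-kl bound with an additional term on the left.

The proofs are in Appendices A and B. Both move part of the noise from the posterior into the loss. Let $J(h)$ project onto the nonzero coordinates of $h$, let $\xi$ be a standard normal vector, and define
$$T_sg(h,z)=\mathbb E\,g\big(h+\sigma\sqrt s\,J(h)\xi,\,z\big),\qquad \ell_t=T_{1-t}\ell,\qquad\rho_{\theta,t}=\mathcal N(w,t\sigma^2J_S)$$
for $0<t\le1$. Gaussian coordinates are almost surely nonzero. Hence $T_sT_{s'}=T_{s+s'}$ and $\mathbb E_{\rho_{\theta,t}}T_sg=\mathbb E_{\rho_{\theta,t+s}}g$. In particular, $\mathbb E_{\rho_{\theta,t}}\ell_t(h,z)=f_\theta(z)$, so the split changes neither $L$ nor $\hat L$.

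**Remark 4.4.** Theorem 4.3 does not require coarse quantization, since every floating-point weight vector defines a triplet. Layerwise noise levels reduce to the stated case by rescaling coordinates. Choosing the noise levels from a finite set costs the logarithm of its size, by a union bound.

## 5 Evaluating the Bound in Practice

The constant $1/48$ protects against the worst possible growth of the divergence when noise is moved into the loss. For a specific network, that growth can be computed. Put
$$\chi(\lambda)=\lambda-1+e^{-\lambda},\qquad N(y)=1-(1-e^{-\lambda})y,\qquad \hat D_t=2\hat{\mathbb E}\,\mathbb E_{\rho_{\theta,t}}[\ell_t(1-\ell_t)].$$
Thus $\hat D_t$ is the disagreement in loss between two copies of the network whose noise vectors have correlation $t$. It can be estimated from pairs of forward passes.

**Proposition 5.1.** *Fix $t\in(0,1]$, $\lambda>0$ and a prior $\pi$. With probability at least $1-\epsilon$, all $\theta$ satisfy*
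$$L\le\Phi_\lambda^{-1}\Big\{\hat L+\frac1\lambda\Big(\frac{\mathrm{KL}(\rho_{\theta,t},\pi)+\log(1/\epsilon)}n-\frac{\chi(\lambda)}2\hat D_t\Big)\Big\}.$$

*Proof.* For each $h$, the product $\prod_i\big[N(\ell_t(h,z_i))/N(\mathbb E_{\mathcal D}\ell_t(h,\cdot))\big]$ has mean one. By Markov's inequality and Donsker–Varadhan, with probability at least $1-\epsilon$, all $\theta$ satisfy
$$\mathbb E_{\rho_{\theta,t}}\big[\hat{\mathbb E}\log N(\ell_t)-\log N(\mathbb E_{\mathcal D}\ell_t)\big]\le\frac{\mathrm{KL}(\rho_{\theta,t},\pi)+\log(1/\epsilon)}n.$$
By Lemma A.3 and Jensen's inequality, the left side is at least $-\lambda\hat L+\chi(\lambda)\hat D_t/2-\log N(L)$. ∎

The case $t=1$ is Catoni's bound. Now take $t=\cos(\pi/(2j))$ for an integer $j\ge2$, and use the prior of Theorem 4.1 at noise level $\sigma\sqrt t$. Lemma A.2 gives $\hat D_t\ge\hat D/j$. Also, $I(\mu,\sigma\sqrt t)\le I(\mu,\sigma)+\frac12\log(1/t)$, because adding independent noise increases differential entropy. The saving relative to $K(\theta)$ is therefore at least
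$$\frac{n\chi(\lambda)\hat D}{2j}-\frac k2\log\sec\frac{\pi}{2j}$$
nats. The gain is of order $1/j$ and the cost of order $1/j^2$. When $k\asymp n$, this argument guarantees a saving of order $n\hat D^2$. The linear saving in Theorem 4.3(a) needs a further step that cancels the cost.

## 6 Limits on Further Improvement

Call $(a,v,\kappa,b)$ *attainable* if, for each $n$, there are an architecture, a code, a data distribution and a learner such that, in probability,
$$\hat L\to a,\qquad\hat V\to v,\qquad K(\theta)/n\le\kappa+o(1),\qquad L\to b.$$
Consider a risk bound that holds for all architectures, is continuous in $(\hat L,\hat V,K/n)$ up to $o(1)$, and is nondecreasing in $K/n$. Its value at $(a,v,\kappa)$ must be at least $b$.

**Theorem 6.1.**

*(a) Fix $0<a<b<1$ and let $\lambda=\log\frac{b(1-a)}{a(1-b)}$. Let $\kappa_*(d)$ be the infimum of the $\kappa$ for which $(a,a-d/2,\kappa,b)$ is attainable. Then, for small $d\ge0$,*
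$$\frac{\psi(\lambda)}{48}\,d\ \le\ \kappa_*(d)-\mathrm{kl}(a,b)\ \le\ (\cosh\lambda-1)\,d+O_{a,b}(d^2).$$
*The upper bound can be achieved with any prescribed limiting histogram $\mu$ such that $I(\mu,\sigma)>0$.*

*(b) There is an absolute constant $c>0$ such that, whenever $0<a\le1/4$, $a^2\le v\le a$ and $0<\kappa\le1$, some attainable $(a,v,\kappa,b)$ has*
$$b-a\ge c\Big(\sqrt{\kappa v\log(ea/v)}+\kappa\Big).$$

The proof is in Appendix C. Part (b) matches Theorem 4.3(b) over the entire possible range of $\hat V$. In part (a), the two coefficients agree up to an absolute constant when $\lambda\le1$.

**Remark 6.2.** At $d=0$, part (a) is exact. Thus no method of proof can replace $kI(\mu,\sigma)$ by a smaller multiple of it for all networks with a given non-degenerate histogram.

**Remark 6.3 (Separation from general PAC-Bayes bounds).** Let the input $x$ be a uniformly random basis vector of $\mathbb R^{n^3}$, let the label be $0$, and predict $\mathbf 1\{\langle h,x\rangle>0\}$. The training inputs are distinct with probability tending to one. Fix $0<a<b<1$, put $\kappa=\mathrm{kl}(a,b)$, and write $\Gamma$ for the standard normal distribution function. Compare two pairs of product priors and posteriors.

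1. Prior coordinates are $\mathcal N(\Gamma^{-1}(a)+\sqrt{2\kappa},1)$. The posterior lowers the mean to $\Gamma^{-1}(a)$ on the observed coordinates.
2. Prior coordinates are signs, positive with probability $b$. The posterior lowers this probability to $a$ on the observed coordinates.

In both cases the divergence is $n\kappa$, and the training losses are independent Bernoulli$(a)$ variables under the posterior. In the second case the risk tends to $b$.

Now take any bound that holds for all priors and posteriors and depends on them only through the KL divergence and the joint law of the training losses. It must return at least $b-o(1)$ in the first case as well. This covers the bounds of Catoni, Maurer, Tolstikhin and Seldin, and Jang et al.

With $\kappa=a^2$ and $a$ small, these bounds certify at best a generalization error of order $a^{3/2}$. In the first case, Theorem 4.3(b) certifies $O(a^2\sqrt{\log(1/a)})$ with the same prior.

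## 7 Discussion

Gaussian weight noise helps generalization in two ways. It hides information in the weights, which the KL divergence measures. It also limits how efficiently the remaining information can be used to overfit, unless the errors are nearly unaffected by the noise. Theorems 4.3 and 6.1 determine the order of this second effect.

We have run no experiments and claim no new benchmark numbers. The constants are not optimized. When $\mathrm{KL}/n$ exceeds one, as in the ImageNet experiment of Zhou et al., part (b) is vacuous, and part (a) and Proposition 5.1 are the relevant bounds. The best coefficient of $\hat D$ remains open, including its order for large $\lambda$. Finally, some of our lower bounds use artificial architectures, so they leave room for better bounds tailored to a particular one.

## A Proof of Theorem 4.3(a)

In Appendices A and B, we rescale so that $\sigma=1$.

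Reducing the noise reveals extra information about the weights, at most a multiple of a mean squared error $M$. Resampling the weights from their conditional law given the noisy weights destroys at least a multiple of the same $M$. We derive one generalization inequality from each operation and combine them so that $M$ cancels.

### A.1 Three lemmas

**Lemma A.1.** *Let $\Theta$ be a random triplet taking finitely many values, with weights $W$. Given $\Theta$, let $Y\sim\rho_\Theta$ and $Y_t\sim\rho_{\Theta,t}$, where $t=1/(1+\eta)$ and $\eta>0$. Given $Y$, let $\Theta'$ be a conditionally independent copy of $\Theta$. With $M=\mathbb E\|W-\mathbb E[W\mid Y]\|^2$,*
$$I(\Theta;Y_t)\le I(\Theta;Y)+\frac{\eta M}2,\qquad I(\Theta;\Theta')\le I(\Theta;Y)-\frac M4 .$$

*Proof.* The support $S$ is almost surely determined by $Y$. Given $\Theta$, draw $\tilde Y\sim\mathcal N(W,J_S/\eta)$ independently of $Y$. Then $t(Y+\eta\tilde Y)$ has conditional law $\rho_{\Theta,t}$. By data processing and the chain rule,
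$$I(\Theta;Y_t)-I(\Theta;Y)\le I(\Theta;\tilde Y\mid Y)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(W,J_S/\eta),\mathcal N(\mathbb E[W\mid Y],J_S/\eta)\big)=\frac{\eta M}2.$$

For the second claim, let $W'$ be the weights of $\Theta'$, which has the same support $S$. Put $\xi=Y-W$. Conditional independence gives $\mathbb E\|W'-W\|^2=2M$. Exchanging $\Theta$ and $\Theta'$ gives
$$\mathbb E\langle Y-W,W'-W\rangle=\mathbb E\langle Y-W',W-W'\rangle.$$
The two sides sum to $2M$, so $\mathbb E\langle\xi,W'-W\rangle=M$. Next,
$$I(\Theta;Y)=I(\Theta';Y)=I(\Theta';Y,\Theta)=I(\Theta';\Theta)+I(\Theta';\xi\mid\Theta).$$
Given $\Theta$, the law of $\xi$ is $\mathcal N(0,J_S)$. Apply Donsker–Varadhan conditionally on $(\Theta,\Theta')$, with test function $\frac12\langle\xi,W'-W\rangle$. This gives
$$I(\Theta';\xi\mid\Theta)\ge\tfrac12\mathbb E\langle\xi,W'-W\rangle-\tfrac18\mathbb E\|W'-W\|^2=M/4.\qquad∎$$

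**Lemma A.2 (Kindler and O'Donnell).** *If $t=\cos(\pi/(2j))$ for an integer $j\ge2$, then for every $\theta$ and $z$,*
$$\mathbb E_{\rho_{\theta,t}}[\ell_t(1-\ell_t)]\ge f_\theta(1-f_\theta)/j.$$

*Proof.* Take independent $\xi,\xi'\sim\mathcal N(0,J_S)$, and set $h_i=w+\cos(\frac{i\pi}{2j})\xi+\sin(\frac{i\pi}{2j})\xi'$ for $0\le i\le j$. The endpoints are independent, so their losses differ with probability $2f_\theta(1-f_\theta)$. Consecutive points have noise correlation $t$, so their losses differ with probability $2\mathbb E_{\rho_{\theta,t}}[\ell_t(1-\ell_t)]$. A union bound over the $j$ steps proves the claim. ∎

Fix $\lambda>0$, abbreviate $\psi=\psi(\lambda)$ and $\chi=\chi(\lambda)$, and define
$$\gamma=\frac1{4+2\lambda},\qquad R(y)=\big(1-y+ye^{-(1+\gamma)\lambda}\big)^{1/(1+\gamma)},\qquad A=\frac{1.3\,\gamma\chi}{1+\gamma}.$$
The elementary inequality $e^{-\lambda}\ge(2-\lambda)/(2+\lambda)$ gives both $\chi\ge\psi$ and $\chi\ge\lambda^2/(2+\lambda)$.

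**Lemma A.3.** *For $y\in[0,1]$,*
$$e^{-\lambda y}\le N(y)-\psi y(1-y),\qquad\log N(y)\ge-\lambda y+\chi y(1-y),\qquad R(y)\le N(y)+Ay(1-y).$$

*Proof.* If $g'''\le0$, the second divided difference of $g$ at $(0,y,1)$ is nonincreasing in $y$. Comparing it with its limits at $0$ and $1$ yields
$$g'(0)-g(1)+g(0)\le\frac{g(y)-(1-y)g(0)-yg(1)}{y(1-y)}\le g(1)-g(0)-g'(1).$$
Each of $e^{-\lambda y}$, $\log N(y)$ and $R(y)$ has a negative third derivative. The upper estimate for $e^{-\lambda y}$ and the lower estimate for $\log N$ are the first two claims.

For $R$, the upper estimate equals $(\gamma\chi+e^{\gamma\lambda}-1-\gamma\lambda)/(1+\gamma)$. Since $\gamma\lambda\le1/2$, we have $e^{\gamma\lambda}-1-\gamma\lambda\le0.6\gamma^2\lambda^2\le0.3\gamma\chi$. ∎

### A.2 The bound for fixed parameters

Fix also $x>0$, and put $F(\theta)=\log x+1-xN(L)-\lambda\hat L$.

**Proposition A.4.** *For $s>0$, with probability at least $1-e^{-s}$, all $\theta$ satisfy*
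$$F(\theta)+\frac\psi{48}\hat D\le\frac{\mathrm{KL}(\rho_\theta,\pi)+s}n.\tag{3}$$

*Proof.* By continuity of measure, it suffices to treat finitely many triplets. Let $\mathcal E$ be the event that one of them violates (3), and assume $\mathbb P(\mathcal E)>0$. Draw the sample conditionally on $\mathcal E$, and let $\Theta$ be the first violating triplet. Generate $Y,Y_t,\Theta'$ as in Lemma A.1, using fresh randomness. All expectations and mutual informations below refer to this experiment.

*Change of measure.* Let $U$ be generated from $\Theta$ with fresh randomness. The divergence of the joint law of the sample and $U$ from $\mathcal D^n\otimes\mathrm{Law}(U)$ is at most $I(\Theta;U)-\log\mathbb P(\mathcal E)$.

Let $g(U,z)$ lie between two positive constants. Apply Donsker–Varadhan to $\sum_i\log[g(U,z_i)/\mathbb E_{\mathcal D}g(U,\cdot)]$, and use $-\log y\ge\log x+1-xy$. We obtain
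$$\mathbb E\hat{\mathbb E}\log g+\log x+1-x\,\mathbb E\mathbb E_{\mathcal D}g\le\frac{I(\Theta;U)-\log\mathbb P(\mathcal E)}n.\tag{4}$$

Write
$$I_*=I(\Theta;Y)-\log\mathbb P(\mathcal E),\qquad d_*=\mathbb E\mathbb E_{\mathcal D}[f_\Theta(1-f_\Theta)].$$
Choose $j=\lceil7\chi/\psi\rceil$, $t=\cos(\pi/(2j))$ and $\eta=1/t-1$.

*Reducing the noise.* Take $U=Y_t$ and $g=G(\ell_t(Y_t,z))$, where $G(y)=(N(y)+e^{-\lambda y})/2$. Lemma A.3 and concavity of the logarithm give
$$G(y)\le N(y)-\tfrac\psi2y(1-y),\qquad\log G(y)\ge-\lambda y+\tfrac\chi2y(1-y).$$
For fixed $\Theta$ and $z$, the mean of $\ell_t(Y_t,z)$ is $f_\Theta(z)$. Hence (4) and Lemmas A.1 and A.2 imply
$$\mathbb EF(\Theta)+\frac\chi{4j}\mathbb E\hat D+\frac{\psi}{2j}xd_*\le\frac1n\Big(I_*+\frac{\eta M}2\Big).\tag{5}$$

*Resampling the weights.* Apply (4) twice more, with
$$U_1=\Theta',\quad g_1=R(f_{\Theta'}(z)),\qquad\qquad U_2=(Y,\Theta'),\quad g_2=e^{-(1+\gamma)\lambda\ell(Y,z)}\,g_1^{-\gamma}.$$
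We have $I(\Theta;U_1)\le I(\Theta;Y)-M/4$ and $I(\Theta;U_2)=I(\Theta;Y)$.

The pairs $(Y,\Theta')$ and $(Y,\Theta)$ have the same law. Moreover, $\mathbb E_{\rho_\theta}e^{-(1+\gamma)\lambda\ell}=R(f_\theta)^{1+\gamma}$ for each $z$. Therefore
$$\mathbb E\mathbb E_{\mathcal D}g_2=\mathbb E\mathbb E_{\mathcal D}g_1=\mathbb E\mathbb E_{\mathcal D}R(f_\Theta)\le\mathbb EN(L)+Ad_*.$$
On the training sample we use the identity $\gamma\log g_1+\log g_2=-(1+\gamma)\lambda\ell(Y,z)$, together with $\mathbb E\hat{\mathbb E}\ell(Y,\cdot)=\mathbb E\hat L$. Averaging the two instances of (4) with weights $\gamma/(1+\gamma)$ and $1/(1+\gamma)$ gives
$$\mathbb EF(\Theta)-Axd_*\le\frac1n\Big(I_*-\frac{\gamma M}{4(1+\gamma)}\Big).\tag{6}$$

*Cancellation.* Let $\omega=2\eta(1+\gamma)/\gamma=2\eta(5+2\lambda)$. Adding $\omega$ times (6) to (5) removes $M$:
$$(1+\omega)\mathbb EF(\Theta)+\frac\chi{4j}\mathbb E\hat D+\Big(\frac\psi{2j}-\omega A\Big)xd_*\le(1+\omega)\frac{I_*}n.\tag{7}$$

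Since $\chi\ge\psi$, we have $7\le j\le8\chi/\psi$. The inequality $\cos y\ge1-y^2/2$ then gives $\eta\le1.3/j^2$. Consequently,
$$\omega A=2.6\,\eta\chi\le\frac{3.38\,\chi}{j^2}\le\frac{3.38\,\psi}{7j}\le\frac\psi{2j}.$$
Also, $\psi\le1$ implies $\lambda\le1+\chi\le1+j/7$. Thus
$$\omega\le\frac{2.6\,(7+2j/7)}{j^2}\le\frac{2.6\cdot9}{49}<\frac12.$$
As $\chi/(4j)\ge\psi/32$, inequality (7) yields
$$\mathbb E\Big[F(\Theta)+\frac\psi{48}\hat D\Big]\le\frac{I_*}n\le\frac{\mathbb E\,\mathrm{KL}(\rho_\Theta,\pi)-\log\mathbb P(\mathcal E)}n.$$
But $\Theta$ violates (3) almost surely, and in particular has finite divergence. Hence $s<-\log\mathbb P(\mathcal E)$. ∎

### A.3 Selecting the parameters

Apply Proposition A.4 to every $\lambda'\in\{i/n:1\le i\le n^2\}$ and $x\in\{e^{i/n}:0\le i\le n^2\}$, with $s=\log(2(n+1)^4/\epsilon)$. The total failure probability is at most $\epsilon/2$.

Given $\lambda\in(0,n]$, round it up to the nearest grid value $\lambda'$. Write $N_{\lambda'}$ for $N$ at that parameter. Let $x$ be the largest grid value not exceeding $1/N_{\lambda'}(L)$, which lies in $[1,e^n]$. Then
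$$\log x+1-xN_{\lambda'}(L)\ge-\log N_{\lambda'}(L)-1/n.$$
Both $-\log N_\lambda(L)$ and $\psi(\lambda)$ are nondecreasing in $\lambda$, and $\lambda'\hat L\le\lambda\hat L+1/n$. Therefore
$$-\log N_\lambda(L)-\lambda\hat L+\frac{\psi(\lambda)}{48}\hat D\le\frac{\mathrm{KL}(\rho_\theta,\pi)+s+2}n\le\kappa_\theta,$$
where the last step uses $2+\log2\le4\log2$. Solving for $L$ proves (a) with probability at least $1-\epsilon/2$. ∎

## B Proof of Theorem 4.3(b)

We use a standard second-moment inequality (compare Mhammedi et al., 2019).

**Lemma B.1.** *Fix a function $g(h,z)\in[0,\delta]$, a prior $\pi'$ and $\epsilon'\le1/3$. With probability at least $1-\epsilon'$, for all $\rho$ and all $\kappa'\ge(\mathrm{KL}(\rho,\pi')+\log(n/\epsilon'))/n$,*
$$\mathbb E_\rho(\mathbb E_{\mathcal D}g-\hat{\mathbb E}g)\le2\sqrt{\kappa'\,\mathbb E_\rho\hat{\mathbb E}g^2}+2\delta\kappa'.$$

*Proof.* By scaling, take $\delta=1$. For $0<\beta\le1/2$ we have $e^{-\beta g-\beta^2g^2}\le1-\beta g$. So, for each $h$, the variable $\exp\{n\beta(\mathbb E_{\mathcal D}g-\hat{\mathbb E}g-\beta\hat{\mathbb E}g^2)\}$ has mean at most one.

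Apply Markov's inequality, Donsker–Varadhan and a union bound over $1/\beta\in\{2,\dots,n+1\}$. With $v=\mathbb E_\rho\hat{\mathbb E}g^2$, the left side of the claim is at most $\beta v+\kappa'/\beta$. Take $1/\beta=\lfloor\sqrt{v/\kappa'}\rfloor+2$, which is allowed because $\kappa'>1/n$. ∎

Nelson's hypercontractive inequality states that the Gaussian noise operator with correlation $\sqrt t$ is a contraction from $L^{1+t(q-1)}$ to $L^q$, for $q\ge1$. Applied to the indicator $\xi\mapsto\ell(w+J_S\xi,z)$, it gives
$$\mathbb E_{\rho_{\theta,t}}\ell_t(h,z)^q\le f_\theta(z)^{q/(1+t(q-1))}.\tag{8}$$

*Decomposition.* We alternate between smoothing and truncating the loss. Put $t_i=2^{-i}$ and $\delta_i=4^{1-i}$, and define
$$g_2=\ell_{t_2},\qquad g_{i+1}=T_{t_i-t_{i+1}}\min(g_i,\delta_i)\quad(i\ge2).$$
These functions depend on neither the sample nor $\theta$. By induction, $0\le g_i\le\min(\ell_{t_i},\delta_{i-1})$.

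Write $\mathbb E_i$ for expectation under $\rho_{\theta,t_i}$. Then $\mathbb E_ig_i=\mathbb E_i(g_i-\delta_i)_++\mathbb E_{i+1}g_{i+1}$. For every $m\ge2$, it follows that
$$f_\theta=\sum_{i=2}^{m-1}\mathbb E_i(g_i-\delta_i)_++\mathbb E_mg_m.\tag{9}$$

*Priors.* Let $\pi_i$ be the law of the average of $2^i$ independent draws from $\pi$. The same averaging sends $\rho_\theta$ to $\rho_{\theta,t_i}$. Data processing therefore gives $\mathrm{KL}(\rho_{\theta,t_i},\pi_i)\le2^i\,\mathrm{KL}(\rho_\theta,\pi)$.

For each $i\ge2$, apply Lemma B.1 to both $g_i$ and $(g_i-\delta_i)_+$. Use the prior $\pi_i$, the range $\delta_{i-1}$ and $\epsilon'=2^{-i-1}\epsilon$. We may take $\kappa'=2^i\kappa_\theta$. The total failure probability is at most $\epsilon/2$.

*Second moments.* We have $(g_i-\delta_i)_+^2\le\delta_i^{-4t_i}\ell_{t_i}^{2+4t_i}$, and $\delta_i^{-4t_i}=4^{4(i-1)/2^i}\le4$. For $q=2+4t_i$, the exponent in (8) is at least $2$, because $t_i\le1/4$. Thus
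$$\hat{\mathbb E}\,\mathbb E_i(g_i-\delta_i)_+^2\le4\hat V.$$

Suppose $\hat L>0$, and put $\Lambda=\log(e\hat L/\hat V)\ge1$. Let $m\ge2$ be the smallest integer with $2^m\ge2\Lambda$, so that $2^m\le4\Lambda$. By (8) with $q=2$, followed by Hölder's inequality,
$$\hat{\mathbb E}\,\mathbb E_mg_m^2\le\hat{\mathbb E}f_\theta^{2-2t_m}\le\hat V^{1-2t_m}\hat L^{2t_m}\le e^{2t_m\Lambda}\hat V\le4\hat V.$$

*Summation.* Applying Lemma B.1 to the terms of (9) gives
$$L-\hat L\le\sum_{i=2}^m\Big(4\sqrt{2^i\kappa_\theta\hat V}+2^{i+1}\delta_{i-1}\kappa_\theta\Big)\le8(2+\sqrt2)\sqrt{\kappa_\theta\hat V\Lambda}+16\kappa_\theta,$$
and $8(2+\sqrt2)<28$. If $\hat L=0$, take $m=2$; the empirical second moment is then zero. This proves (b), and a union bound with Appendix A completes the proof of Theorem 4.3. ∎

## C Proof of Theorem 6.1

We give two constructions. In both, all labels are $0$ and there is a single pair $(S,C)$, so $B(S,C)=0$.

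**Lemma C.1.** *Let $\hat P$ and $P$ be finitely supported laws on $[0,1]$ with $\mathrm{KL}(\hat P,P)<\kappa$. Then $(\int y\,d\hat P,\int y^2d\hat P,\kappa,\int y\,dP)$ is attainable, with any limiting histogram $\mu$ such that $I(\mu,\sigma)>0$.*

*Proof.* Write $I=I(\mu,\sigma)$ and $k=\lfloor n\kappa/I\rfloor$. Choose $I'<I$ with $\kappa I'/I>\mathrm{KL}(\hat P,P)$.

We use the channel coding theorem (Gallager, 1968) in the following form. There are $m=\lceil e^{kI'}\rceil$ words in $C^k$, whose histograms converge uniformly to $\mu$, and a decoder $\mathrm{dec}:\mathbb R^k\to\{1,\dots,m\}$ whose maximal error probability under independent $\mathcal N(0,\sigma^2)$ noise tends to zero.

Let the input $x\in[0,1]^m$ have independent coordinates with law $P$. The classifier has weights $h_0,\dots,h_k$ and predicts $1$ exactly when
$$\Gamma\big((h_0-c_1)/\sigma\big)<x_{\mathrm{dec}(h_1,\dots,h_k)}.$$
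If $w_0=c_1$ and the other weights form word $i$, then $f_\theta(z)=x_i+o(1)$, uniformly in $i$ and $x$.

Choose histograms $\hat P_n\to\hat P$ with denominator $n$, supported on the support of $\hat P$. Independently for each coordinate $i$, its $n$ observed values have histogram $\hat P_n$ with probability $\exp\{-n\,\mathrm{KL}(\hat P,P)-o(n)\}$. By the choice of $I'$, some coordinate has this histogram with probability tending to one. The learner outputs the corresponding word. The three moments converge as claimed, and $K(\theta)/n\to\kappa$ by continuity of $I(\cdot,\sigma)$. ∎

**Lemma C.2.** *Let $0<a\le u<1$, $\kappa>0$ and $\Delta=\sqrt{2\kappa u/a}$. Then $\big(a,\,au,\,\kappa,\,\frac au\Gamma(\Gamma^{-1}(u)+\Delta)\big)$ is attainable by a linear classifier.*

*Proof.* Let $p=k=n^3$. The input is a uniformly random basis vector with probability $a/u$, and is zero otherwise. Predict $\mathbf 1\{\langle h,x\rangle>0\}$. The learner sets the observed coordinates to $c_1=\sigma\Gamma^{-1}(u)$ and all others to $c_2=c_1+\sigma\Delta$.

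On nonzero training inputs, $f_\theta=u$. On unobserved basis vectors, $f_\theta=\Gamma(\Gamma^{-1}(u)+\Delta)$. This gives the limits of $\hat L$, $\hat V$ and $L$. Finally,
$$kI(\mu,\sigma)\le\sum_i\mathrm{KL}\big(\mathcal N(w_i,\sigma^2),\mathcal N(c_2,\sigma^2)\big)\le n\Big(\frac au+o(1)\Big)\frac{\Delta^2}2=n\kappa+o(n).\qquad∎$$

Below, $P_{s,y}$ denotes the mixture of a point mass at $a$, with weight $1-s$, and a Bernoulli$(y)$ law, with weight $s$. The law $P_{s,a}$ has mean $a$ and second moment $a^2+sa(1-a)$. Also, $\mathrm{KL}(P_{s,a},P_{s,y})=s\,\mathrm{kl}(a,y)$.

*Proof of part (a).* The lower bound follows from Theorems 4.1 and 4.3(a) by letting $n\to\infty$, as in (2).

For the upper bound, put $s=1-d/(2a(1-a))$ and $y=a+(b-a)/s$. Apply Lemma C.1 with $\hat P=P_{s,a}$ and $P=P_{s,y}$. The three moments are $a$, $a-d/2$ and $b$. By Taylor expansion,
$$\mathrm{KL}(\hat P,P)\le\mathrm{kl}(a,y)=\mathrm{kl}(a,b)+\frac{(b-a)^2}{2a(1-a)b(1-b)}\,d+O_{a,b}(d^2).$$
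The coefficient of $d$ equals $\cosh\lambda-1$. ∎

*Proof of part (b).* Put $u=v/a\in[a,1]$ and $\Lambda=\log(e/u)$, and note that $v\Lambda\le a$. It suffices to attain each of the two terms separately, up to a constant.

For the term $\kappa$, let $\hat P$ give mass $a/u$ to $u$ and the remaining mass to $0$. Let $P$ mix $\hat P$, with weight $e^{-\kappa/2}$, and a point mass at $1$. Then $\mathrm{KL}(\hat P,P)\le\kappa/2$, and Lemma C.1 gives
$$b-a=(1-e^{-\kappa/2})(1-a)\ge\kappa/4.$$

For the square-root term, first suppose $u\ge1/2$. Set $s=(u-a)/(1-a)\ge1/3$ and $y=a+\sqrt{\kappa a}/2\le1/2$. Then $P_{s,a}$ has second moment $v$, and
$$\mathrm{kl}(a,y)\le\frac{(y-a)^2}{y(1-y)}\le\frac\kappa2.$$
Lemma C.1 gives $b-a=s(y-a)\ge\sqrt{\kappa a}/6\ge\sqrt{\kappa v\Lambda}/6$.

Now suppose $u<1/2$, and let $\Delta$ be as in Lemma C.2. If $\Delta>1$, then $a<\kappa$. Hence $\sqrt{\kappa v\Lambda}\le\kappa$, and the construction for the term $\kappa$ suffices.

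If $\Delta\le1$, put $y_0=\Gamma^{-1}(u)<0$. On $[y_0,y_0+1]$, the normal density is at least $e^{-1/2}\Gamma'(y_0)$. By Mills' ratio, $\Gamma'(y_0)\ge c'u\sqrt\Lambda$ for an absolute constant $c'>0$. Lemma C.2 therefore gives
$$b-a\ge\frac au\,\Delta\,e^{-1/2}c'u\sqrt\Lambda=c'\sqrt{2/e}\,\sqrt{\kappa v\Lambda}.\qquad∎$$
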